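\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wconv}{\to^{\mathcal{L}}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Uniform Entropy and the Gain of One Derivative in Donsker Theorems for Multi-Dimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

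\begin{abstract}
We prove that elliptic diffusions obey the Koltchinskii--Pollard central limit theorem with a gain of one derivative, in every dimension: if a countable, uniformly bounded class of vector fields has a finite uniform entropy integral, then its divergences with respect to the invariant measure form a Donsker class for the occupation measure. The diffusion is stationary on $\Rd$ or the torus, with Lipschitz, uniformly elliptic diffusivity. Its drift is locally bounded and square-integrable under the invariant measure, which has a moment of some positive order. Neither reversibility nor a mixing rate is needed. For periodic drifts, and for confining drifts of polynomial growth, we deduce Donsker theorems for weighted Besov classes and the limit law of the Wasserstein-1 distance when $d\le3$. The proof rests on a maximal inequality under uniform entropy for stochastic integrals along uniformly elliptic It\^o processes. For $d\geq3$, uniform entropy cannot be replaced by $L^2$-bracketing entropy.
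\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge0}$ solve the stochastic differential equation
\begin{equation}\label{sde}
\ud X_t=b(X_t)\ud t+\sigma(X_t)\ud W_t,
\end{equation}
driven by a $d$-dimensional Brownian motion $W$. If $X$ is ergodic with invariant probability measure $\mu$, the occupation measure $\hat\mu_T=\frac1T\int_0^T\delta_{X_t}\ud t$ converges to $\mu$. Its fluctuations are described by the empirical process
\begin{equation}\label{emp}
\G_T(f)=\sqrt T\big(\hat\mu_T(f)-\mu(f)\big),\qquad f\in\F,
\end{equation}
and $\F$ is called a \emph{Donsker class} if $\G_T$ converges in law in $\ell^\infty(\F)$ to a tight Gaussian process.

This process is known to be more regular than the empirical process of an i.i.d.\ sample. For $d=1$, van der Vaart and van Zanten \cite{VZ} used local time to show that an $L^1(\mu)$-bounded class is Donsker as soon as the limit is tight. For reversible diffusions in higher dimensions, Rohde and Strauch \cite{RS} proved a bracketing central limit theorem, and found increased regularity for a smoothed version of $\G_T$. Deo \cite{Deo} found it for $\G_T$ itself: for periodic $b\in C^{1+\beta}$ and $\sigma\in C^2$, balls of the Besov space $B^s_{pq}(\Td)$ are Donsker when $s>\max(d/2,d/p)-1$. This is the i.i.d.\ condition lowered by one derivative.

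We show that this gain does not depend on any smoothness of the class. The theorem of Koltchinskii \cite{Kol} and Pollard \cite{Pol} says that a bounded class with a finite uniform entropy integral is Donsker for i.i.d.\ data. It covers Vapnik--Chervonenkis (VC) classes, their convex hulls, and Besov balls with $s>\max(d/2,d/p)$. Our main result, Theorem \ref{main}, says that \emph{the divergences of any such class are Donsker for the diffusion}. It holds for stationary, uniformly elliptic diffusions with Lipschitz $\sigma$, under mild integrability conditions and without a mixing rate. For periodic or confining drifts, it yields the Besov and Wasserstein theorems of \cite{Deo} with merely measurable $b$, and their extension to $\Rd$, which was left open there. It also applies to classes with no smoothness, such as ridge functions with integrable profiles.

The classical proof uses symmetrisation, and Rohde and Strauch \cite[Section 3]{RS} point out that it does not readily transfer to diffusions. Mixing arguments can substitute for symmetrisation over long time blocks, but the extra derivative comes from arbitrarily short times. We use time reversal to write $\G_T$ as a sum of two stochastic integrals, following Lyons and Zheng \cite{LZ} and F\"ollmer, Protter and Shiryaev \cite{FPS}. For a single bounded function, the same device gives Davie's estimate for $\int_0^1\partial_iv(t,W_t)\ud t$; see \cite{Dav,Sha}. The problem is then to bound $\sup_{v}|\int_0^T v(X_t)\cdot\ud W_t|$ by the uniform entropy of the class.

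No such bound holds along a general adapted process, where larger, sequential complexities are needed \cite{RST}. Martingale entropy methods \cite{Nis,VZ} require all the quadratic variations to be dominated by one fixed metric. When $d=1$, local time provides an $L^2$ metric, whereas \cite{Deo} uses the supremum norm, in which even half-spaces are not totally bounded. In discrete time, bounded conditional densities restore the classical complexities \cite{HRS,BDGR}, but the bounds deteriorate as these densities concentrate, which they do when the time step shrinks.

Theorem \ref{maximal} gives the required bound for uniformly elliptic It\^o processes, with no logarithmic loss. The reason is that such a path can be located at $N$ equally spaced times, to the diffusive accuracy $\sqrt{T/N}$, using $O(N)$ bits. At the stage of a chaining argument which involves $e^N$ functions, we can therefore afford to adapt the net to this description of the path. Given the description, the $N$ pieces of the path are sufficiently spread out to control $e^{O(N)}$ quadratic variations at once.

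\section{Main Results}

\subsection{Definitions \& Notation}

The state space $S$ is $\Rd$ or $\Td=\Rd/\Zd$, with $d\ge1$. Functions on $\Td$ are identified with periodic functions. We write $\jp{x}=1+|x|$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The probability measure $\nu$ is Lebesgue measure if $S=\Td$, and has density proportional to $\jp{x}^{-d-1}$ if $S=\Rd$. The quadratic variation of $M$ is $[M]$. Constants $c,C>0$ may change from line to line.

Let $\V$ be a uniformly bounded class of measurable functions or vector fields. Let $H_p(\V,\varepsilon)$ be the supremum, over probability measures $Q$, of the logarithm of the largest number of elements of $\V$ with pairwise $L^p(Q)$-distances greater than $\varepsilon$. By the law of large numbers, finitely supported $Q$ give the same value. We call $\V$ a \emph{Pollard class} if
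\[
J(\V):=\int_0^2\sqrt{1+H_2(\V,\varepsilon)}\ud\varepsilon<\infty.
\]
This property can be checked componentwise. It is preserved under sums of two classes and under multiplication by a fixed bounded function.

Processes will always be indexed by countable classes, so that their suprema are measurable and unaffected by changes of the functions on null sets. Recall from \cite[Section 1.5]{VW} that bounded processes $\G_T$ converge in law in $\ell^\infty(\F)$ to a tight limit, written $\G_T\wconv\G$, if and only if their finite-dimensional marginals converge and $\F$ is totally bounded for a pseudo-metric $\varrho$ such that
\begin{equation}\label{aec}
\lim_{\eta\to0}\limsup_{T\to\infty}P\Big(\sup_{\varrho(f,g)\le\eta}|\G_T(f)-\G_T(g)|>\varepsilon\Big)=0\qquad\text{for all }\varepsilon>0.
\end{equation}

\subsection{Ergodic Diffusions; Invariant Measures and Time Reversal}

Put $a=\frac12\sigma\sigma^\top$, and let $L=\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla$ be the generator of $X$. Our standing assumption is the following.

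\begin{itemize}
\item[(A)] The diffusivity $\sigma:S\to\R^{d\times d}$ is Lipschitz, with $\lambda I\le a\le\Lambda I$ for some $0<\lambda\le\Lambda<\infty$. The drift $b$ is Borel and locally bounded. If $S=\Rd$, then $X$ does not explode and has an invariant probability measure $\mu$ with $\int(|b|^2+|x|^\kappa)\ud\mu<\infty$ for some $\kappa\in(0,1]$.
\end{itemize}
On the torus $\mu$ always exists, and we put $\kappa=1$. The next proposition collects known facts; references are given in Section \ref{additional}.

\begin{proposition}\label{facts}
Assume (A).
\begin{enumerate}
\item[(i)] The measure $\mu$ has a continuous, strictly positive density $m$. Moreover, $m\in W^{1,p}_{\rm loc}$ for all $p<\infty$, and $\nabla m/m\in L^2(\mu)$.
\item[(ii)] For any initial law, the law of $X_t$ is absolutely continuous for $t>0$ and converges to $\mu$ in total variation. In particular, the stationary process is ergodic.
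\item[(iii)] If $X_0\sim\mu$, then $\check X_t=X_{T-t}$, $t\le T$, solves \eqref{sde} in its own filtration, with a Brownian motion $\check W$ in place of $W$ and with drift
\[
\check b_i=-b_i+\frac2m\sum_j\partial_j(a_{ij}m)\in L^2(\mu).
\]
\end{enumerate}
\end{proposition}

The divergence with respect to $\mu$ is $\dv_\mu v=m^{-1}\dv(mv)$. For $X_0\sim\mu$ and a vector field $v\in L^2(\mu)$, let
\[
Z_t(v)=\int_0^t(\sigma^{-1}v)(X_s)\cdot\ud W_s,\qquad \check Z_t(v)=\int_0^t(\sigma^{-1}v)(\check X_s)\cdot\ud\check W_s.
\]

\begin{lemma}\label{fb}
Assume (A), and let $X_0\sim\mu$ and $v\in L^2(\mu)$. Suppose that $\dv(mv)=mf$ in the sense of distributions, with $f\in L^1(\mu)$. Then $\mu(f)=0$ and, almost surely,
\begin{equation}\label{fbeq}
\int_0^tf(X_s)\ud s=-Z_t(v)-\big(\check Z_T(v)-\check Z_{T-t}(v)\big),\qquad 0\le t\le T.
\end{equation}
\end{lemma}

For the stationary process we may therefore extend \eqref{emp} by setting
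\begin{equation}\label{ext}
\G_T(\dv_\mu v)=-T^{-1/2}\big(Z_T(v)+\check Z_T(v)\big),\qquad v\in L^2(\mu).
\end{equation}
By the lemma, this depends only on the distribution $\dv(mv)$, which need not be a function. By It\^o's isometry,
\begin{equation}\label{L2}
E\,\G_T(\dv_\mu v)^2\le 2\lambda^{-1}\|v\|_\mu^2\qquad\text{for all }T>0.
\end{equation}
The limiting covariance is expressed through the Poisson equation.

\begin{lemma}\label{poisson}
Assume (A). If $mv\in C_c^\infty$, then $Lu=\dv_\mu v$ has a bounded solution $u\in\bigcap_{p<\infty}W^{2,p}_{\rm loc}$. The map $v\mapsto\nabla u$ is well defined and extends to a bounded linear operator on $L^2(\mu)$, which we denote by $v\mapsto\nabla L^{-1}[\dv_\mu v]$.
\end{lemma}

\subsection{Central Limit Theorems for $\hat\mu_T$}

\begin{theorem}\label{main}
Assume (A). Let $\V$ be a countable Pollard class of vector fields on $S$, let $\rho\in L^r(\mu)$ for some $r>2$, and put
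\[
\F=\{\dv_\mu(\rho v):v\in\V\}.
\]
If $X_0\sim\mu$, then $\G_T\wconv\G$ in $\ell^\infty(\F)$, where $\G$ is a tight centred Gaussian process with
\begin{equation}\label{cov}
E\,\G(f)\G(g)=\big\langle\sigma^\top\nabla L^{-1}[f],\sigma^\top\nabla L^{-1}[g]\big\rangle_\mu.
\end{equation}
If $\F\subset L^1(\mu)$ and $\rho$ is locally bounded, the same holds for every initial law.
\end{theorem}

For a non-stationary start, $\int_0^Tf(X_t)\ud t$ means $\lim_{\varepsilon\downarrow0}\int_\varepsilon^Tf(X_t)\ud t$. The proof shows that this limit exists, uniformly in $f\in\F$.

To replace $\dv_\mu$ by the ordinary divergence on $\Rd$, we use a confinement condition.
\begin{itemize}
\item[(B)] The coefficients $\sigma,b$ are as in the first two sentences of (A). Either $S=\Td$, or $S=\Rd$ and there is $\alpha\ge0$ such that $|b(x)|\le C|x|^\alpha$ and $b(x)\cdot x\le-c|x|^{\alpha+1}$ for all large $|x|$.
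\end{itemize}
This implies (A). The Ornstein--Uhlenbeck process, for example, satisfies it with $\alpha=1$.

\begin{theorem}\label{flat}
Assume (B). Let $\rho=\jp{x}^\gamma$ with $\gamma\geq0$ if $S=\Rd$, and $\rho=1$ if $S=\Td$. Let $\F\subset L^1(\mu)$ be a countable class whose elements have the form
\[
f=\rho g+\dv(\rho v),
\]
where $g$ and $v$ range over Pollard classes of functions and vector fields. Then $\F$ is Donsker for every initial law. The covariance of $\G$ is the limit of the covariances of the stationary process $\G_T$. On $\Td$ it is given by \eqref{cov}, applied to the centred functions.
\end{theorem}

For example, let $S=\Rd$ and $f(x)=\phi(\theta\cdot x)$, where $|\theta|=1$ and $\phi$ is any bounded function with $\|\phi\|_{L^1(\R)}\le1$. Then $f=\dv v$ for $v(x)=\theta\int\phi(t)\ind\{\theta\cdot x>t\}\ud t$. The components of $v$ lie in the closed symmetric convex hull of the indicators of half-spaces, which is a Pollard class \cite[Section 2.6]{VW}. So under (B) every countable family of such ridge functions is Donsker, in every dimension. Under i.i.d.\ sampling the same family may have an infinite envelope, in which case even the uniform law of large numbers fails.

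For the next result, let $\chi_z=\chi(\cdot-z)$, $z\in\Zd$, be a smooth non-negative partition of unity on $\Rd$, with $\chi_z$ supported in the ball $B_z$ of radius $d$ about $z$.

\begin{corollary}\label{besov}
Assume (B). Let $1\le p,q\le\infty$, $s>0$ and $s>\max(d/2,d/p)-1$. Let $\F$ be a countable class which is bounded in $B^s_{pq}(\Td)$ if $S=\Td$, and satisfies $\sup_{f\in\F}\|\chi_zf\|_{B^s_{pq}}\le C\jp{z}^\gamma$ for some $\gamma\geq0$ if $S=\Rd$. Then $\F$ is Donsker for every initial law.
\end{corollary}

As in \cite{Deo}, this determines the asymptotics of the Wasserstein-1 distance $W_1$. For bounds on mean Wasserstein distances for broader classes of processes on $\Rd$, see \cite{PP}.

\begin{theorem}\label{wass}
Assume (B) and let $d\le3$. Let $\F$ be a countable set of 1-Lipschitz functions vanishing at $0$, dense among all such functions for locally uniform convergence. Then, for every initial law,
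\[
\sqrt T\,W_1(\hat\mu_T,\mu)\wconv\sup_{f\in\F}|\G(f)|,
\]
and the limit is almost surely finite.
\end{theorem}
\begin{proof}
By Kantorovich--Rubinstein duality and dominated convergence, the left-hand side equals $\sup_{\F}|\G_T|$. Apply Corollary \ref{besov} with $s=\gamma=1$ and $p=q=\infty$, followed by the continuous mapping theorem.
\end{proof}

\begin{remark}
Let $X$ be Brownian motion on $\Td$ and $v(x)=(\phi(x_1),0,\dots,0)$. Then $\G(\dv v)$ has variance $4\operatorname{Var}\phi$, so $\G$ is twice the Brownian bridge indexed by $\phi$. The Gaussian obstructions of the classical theory thus reappear one derivative lower. For instance, the limit is unbounded when $\phi$ ranges over the unit ball of $C^{1/2}$, whose entropy is $O(\varepsilon^{-2})$. Nor can more than one derivative be gained: for $\theta>1$ there are bounded $\phi\notin H^{\theta-1}$, and then $(-\Delta)^{\theta/2}\phi$ has infinite asymptotic variance.
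\end{remark}

The other classical criterion for i.i.d.\ data is a finite $L^2$-bracketing integral. It does not give the gain of a derivative. In particular, Theorem \ref{main} is false for general i.i.d.\ Donsker classes.

\begin{proposition}\label{bracket}
Let $X$ be stationary Brownian motion on $\Td$, $d\ge3$. There are $c>0$ and a countable, uniformly bounded class $\V\subset C^\infty(\Td)$ whose bracketing numbers satisfy $\int_0^\infty\sqrt{\log N_{[\,]}(\V,L^2,\varepsilon)}\ud\varepsilon<\infty$, but for which
\[
P\Big(\sup_{v\in\V}|\G_T(\partial_1v)|=\infty\Big)\ge c\qquad\text{for all }T\ge1.
\]
\end{proposition}

\subsection{A Maximal Inequality}

The main estimate requires neither the Markov property nor continuity of the coefficients. On a filtered probability space, let
\begin{equation}\label{ito}
Y_t=Y_0+\int_0^t\beta_s\ud s+\int_0^t\varsigma_s\ud W_s,\qquad\lambda I\le\tfrac12\varsigma_s\varsigma_s^\top\le\Lambda I,
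\end{equation}
be an It\^o process in $\Rd$ with progressively measurable coefficients. Let $M$ be a continuous real local martingale in the same filtration with $\ud[M]_t=h_t^2\ud t$, and write
\[
M_t(v)=\int_0^tv(s,Y_s)\ud M_s.
\]

\begin{theorem}\label{maximal}
Let $r>2$, $T>0$, and let $\V$ be a countable class of Borel functions $[0,T]\times\Rd\to[-1,1]$. There is $C=C(d,\lambda,\Lambda,r)$ such that, for all $u\ge1$,
\[
P\Big(\sup_{v\in\V,\,t\le T}|M_t(v)|>C\sqrt T\big(J(\V)+\sqrt u\big),\ \int_0^T|\beta_t|^2\ud t\le u,\ \int_0^T|h_t|^r\ud t\le T\Big)\le Ce^{-u}.
\]
In particular, if $\beta=0$ and $|h|\le1$, then $E\sup_{v\in\V}|M_T(v)|\le C\sqrt T\,J(\V)$.
\end{theorem}

\begin{remark}
The standard binary search example shows that $Y$ cannot be an arbitrary adapted process. Let $d=1$, let $\xi_k$ be the sign of $W_{k/n}-W_{(k-1)/n}$, and let $Y_t=\sum_{k\le nt}2^{-k}\xi_k$. At $\theta=Y_1$, the process $\theta\mapsto\int_0^1\ind\{Y_t<\theta\}\ud W_t$ equals the sum of the positive increments. This has mean $\sqrt{n/2\pi}$, although half-lines form a VC class.
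\end{remark}

\subsection{Discussion}

Theorem \ref{main} gives a sufficient condition, and for $d=1$ the characterisation in \cite{VZ} is sharper. We do not decide whether Pollard classes can be replaced by the slightly larger family of uniform Donsker classes of Gin\'e and Zinn \cite{GZ}, or whether $r=2$ is allowed.

The proof treats the two martingales in \eqref{ext} separately. In the stationary setting of Theorem \ref{main}, it therefore also gives the uniform central limit theorem for $T^{-1/2}Z_T(\rho v)$, $v\in\V$. By Girsanov's theorem, this is the score process for perturbing the drift in the directions $\rho v$.

\section{Proof of Theorems \ref{main} and \ref{maximal}}

The diffusion $X$ is stationary until Section \ref{initial}. By rescaling $\rho$, we assume that $|v|\le1$ for all $v\in\V$.

\subsection{Convergence of Finite-Dimensional Marginals}\label{fidi}

\begin{proof}[Proof of Lemma \ref{poisson}]
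The function $f=\dv_\mu v$ is continuous, has compact support $K$, and satisfies $\mu(f)=0$. The resolvent $u_\varepsilon(x)=-E_x\int_0^\infty e^{-\varepsilon t}f(X_t)\ud t$ is a bounded $W^{2,p}_{\rm loc}$ solution of $Lu_\varepsilon=\varepsilon u_\varepsilon+f$, and $\mu(u_\varepsilon)=0$. The strong Markov property at the hitting time of $K$ gives $\|u_\varepsilon\|_\infty=\max_K|u_\varepsilon|$.

Suppose that $\|u_\varepsilon\|_\infty\to\infty$ along a sequence $\varepsilon\to0$. By the interior estimates \cite[Theorem 9.11]{GT}, a subsequence of $u_\varepsilon/\|u_\varepsilon\|_\infty$ converges locally uniformly to a solution of $L\tilde u=0$ with $\|\tilde u\|_\infty=\max_K|\tilde u|=1$. The strong maximum principle \cite[Theorem 9.6]{GT} gives $\tilde u\equiv\pm1$, whereas dominated convergence gives $\mu(\tilde u)=0$. Hence $u_\varepsilon$ stays bounded, and a subsequence converges to a bounded solution of $Lu=f$.

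For any such solution, the It\^o--Krylov formula \cite[Theorem 2.10.1]{Kry} gives
\begin{equation}\label{dynkin}
\sqrt T\,\G_T(f)=u(X_T)-u(X_0)-\int_0^T(\sigma^\top\nabla u)(X_t)\cdot\ud W_t.
\end{equation}
The stochastic integral is thus bounded on bounded time intervals, so $\nabla u\in L^2(\mu)$. By \eqref{L2},
\[
\|\sigma^\top\nabla u\|_\mu^2=\lim_{T\to\infty}E\,\G_T(f)^2\le2\lambda^{-1}\|v\|_\mu^2.
\]
This shows that $v\mapsto\nabla u$ is well defined, linear and bounded. Its domain is dense in $L^2(\mu)$.
\end{proof}

When $mv\in C_c^\infty$, equation \eqref{dynkin}, the ergodic theorem and the martingale central limit theorem show that $\G_T(\dv_\mu v)$ is asymptotically normal with the variance given by \eqref{cov}. This is the argument of \cite{Bha}. Since \eqref{L2} is uniform in $T$, the conclusion extends to all $v\in L^2(\mu)$. By linearity, all finite-dimensional marginals converge.

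\subsection{Chaining along the Path}

In this subsection $Y$, $M$ and $\V$ are as in Theorem \ref{maximal}, with $J(\V)<\infty$. Fix $\kappa\in(0,1]$ and define exponents $q,\ell,p$ by
\[
\frac1q+\frac1r=\frac12,\qquad \ell=\frac{3q}\kappa,\qquad p=(d+1)\ell.
\]
Constants depend only on $d,\lambda,\Lambda,r,\kappa$. For a bounded Borel function $g$, put
\[
\|g\|_Y=\Big(\frac1T\int_0^T|g(t,Y_t)|^q\ud t\Big)^{1/q}.
\]
For an integer $N\ge1$, let
\[
\Omega_N=\Big\{\int_0^T|\beta_t|^2\ud t\le N,\quad\int_0^T|h_t|^r\ud t\le T,\quad|Y_0|^2\le dT\Big\}.
\]
On $\Omega_N$, H\"older's inequality gives $[M(g)]_T\le T\|g\|_Y^2$. The exponential inequality for continuous local martingales therefore yields, for all $x,y>0$,
\begin{equation}\label{exp}
P\Big(\Omega_N,\ \|g\|_Y\le y,\ \sup_{t\le T}|M_t(g)|>y\sqrt{2Tx}\Big)\le2e^{-x}.
\end{equation}

We also use Krylov's estimate \cite[Sections 2.2--2.3]{Kry}. If $|\beta|\le B$ in \eqref{ito} and $(\mathcal A_t)$ denotes the filtration, then for all Borel $G\ge0$,
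\begin{equation}\label{krylov}
E\Big[\int_t^{t+1}G(s,Y_s)\ud s\,\Big|\,\mathcal A_t\Big]\le C_0\|G\|_{L^{d+1}(\R^{1+d})},\qquad C_0=C_0(d,\lambda,\Lambda,B).
\end{equation}

Given $N$, put $\delta=\sqrt{T/N}$ and $I_k=[(k-1)\delta^2,k\delta^2)$ for $1\le k\le N$. A sequence $z=(z_1,\dots,z_N)\in(\Zd)^N$ describes a path which stays near $\delta z_k$ during $I_k$. Let $Q_z$ be the probability measure on $[0,T]\times\Rd$ with density
\[
c_d\,T^{-1}\delta^{-d}\jp{x/\delta-z_k}^{-d-1}\qquad\text{on }I_k\times\Rd.
\]
We measure how far $Y$ is from this description by
\[
D(z)=\frac1T\sum_{k=1}^N\int_{I_k}\jp{Y_t/\delta-z_k}^\kappa\ud t\ \ge1.
\]
Replacing $Y_t$ by $Y_{\delta^2t}/\delta$ preserves the ellipticity constants and the integral $\int|\beta|^2$. In the next two proofs we may therefore take $\delta=1$ and $T=N$.

\begin{lemma}\label{codes}
There is a deterministic set $\mathcal Z_N\subset(\Zd)^N$ with $\log|\mathcal Z_N|\le CN$ such that on $\Omega_N$, outside an event of probability at most $e^{-N}$, some $z\in\mathcal Z_N$ satisfies $D(z)\le C$.
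\end{lemma}
\begin{proof}
Let $O_k=\sup_{t\in I_k}|Y_t-Y_{k-1}|$, and let $O_k'$ be the same quantity for the martingale part of $Y$. On $\Omega_N$ we have $\int_0^N|\beta_t|\ud t\le N$, so $\sum O_k\le N+\sum O'_k$. Since $\varsigma$ is bounded, $E[e^{O'_k}\mid\mathcal A_{k-1}]\le C$. Hence $\sum O'_k\le CN$ outside an event of probability at most $e^{-N}$.

Take $z_k=\lfloor Y_{k-1}\rfloor$ coordinatewise, and $z_0=0$. If $\sum O_k\le CN$ and $|Y_0|^2\le dN$, then $D(z)\le C$ and $\sum_k|z_k-z_{k-1}|_1\le C_1N$ for a constant $C_1$. Let $\mathcal Z_N$ consist of all sequences with the last property. Then
\[
|\mathcal Z_N|\le e^{C_1N}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^{dN}\le e^{(C_1+d)N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{occ}
Fix $z\in(\Zd)^N$, a bounded Borel function $g$, and $A\ge1$. On $\Omega_N$, outside an event of probability at most $e^{-AN}$,
\[
\|g\|_Y\le CA\,D(z)\,\|g\|_{L^p(Q_z)}.
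\]
\end{lemma}
\begin{proof}
Set $\beta$ to zero once $\int_0^t|\beta_s|^2\ud s$ reaches $N$. This does not change $Y$ on $\Omega_N$. By Girsanov's theorem, $Y$ has no drift under an equivalent measure $\tilde P$ with $\tilde E(\ud P/\ud\tilde P)^2\le e^{N/2\lambda}$. Define
\[
\gamma_k^p=\int_{I_k}\int_{\Rd}\frac{|g(t,x)|^p}{\jp{x-z_k}^{d+1}}\ud x\ud t,\qquad G(t,x)=\frac{|g(t,x)|^\ell}{\gamma_k^\ell\,\jp{x-z_k}}\quad\text{for }t\in I_k.
\]
If $\gamma_k=0$, we put $G=0$ on $I_k\times\Rd$; by \eqref{krylov} under $\tilde P$, that interval almost surely contributes nothing to $\|g\|_Y$.

Since $p=(d+1)\ell$, we have $\|G\|_{L^{d+1}(I_k\times\Rd)}\le1$ for every $k$. Let $\xi_k=\int_{I_k}G(t,Y_t)\ud t$. Writing $\xi_k^j$ as an integral over ordered times and applying \eqref{krylov} $j$ times gives $\tilde E[\xi_k^j\mid\mathcal A_{k-1}]\le j!\,C_0^j$. Thus $\tilde E\exp(\sum_k\xi_k/2C_0)\le2^N$. By the Cauchy--Schwarz and Markov inequalities,
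\[
P\Big(\sum_k\xi_k>x\Big)\le e^{N/4\lambda}\,2^{N/2}\,e^{-x/4C_0},
\]
which is at most $e^{-AN}$ for $x=CAN$.

On $I_k\times\Rd$ we have $|g|=G^{1/\ell}\cdot\gamma_k\cdot\jp{x-z_k}^{1/\ell}$. Apply H\"older's inequality along the path, with each factor in $L^{3q}(\ud t/N)$. Since $3q\le\ell\le p$ and $3q/\ell=\kappa$, this gives
\[
\|g\|_Y\le\Big(\frac1N\sum_k\xi_k\Big)^{1/\ell}\Big(\frac1N\sum_k\gamma_k^p\Big)^{1/p}D(z)^{1/3q}.
\]
The middle factor is a constant multiple of $\|g\|_{L^p(Q_z)}$.
\end{proof}

We now combine the two lemmas over all scales. For $n\ge0$, put
\[
e_n=2^{-n}+\inf\{\varepsilon>0:H_p(\V,\varepsilon)\le2^n\},\qquad R_n=\sum_{k\ge n}2^{k/2}e_k.
\]
For every probability measure $Q$, every subclass of $\V$ contains an $e_n$-net of itself in $L^p(Q)$ with at most $\exp(2^n)$ elements. By Lemma \ref{entropy} in the appendix,
\begin{equation}\label{R0}
R_0\le C+\int_0^2\sum_{n:\,2^n<H_p(\V,\varepsilon)}2^{n/2}\ud\varepsilon\le C+C\int_0^2\sqrt{H_p(\V,\varepsilon)}\ud\varepsilon\le CJ(\V).
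\end{equation}
In particular, $R_n\to0$.

\begin{lemma}\label{chain}
Let $\V'\subset\V$ be finite, let $N=2^{n_0}$, and let $Q$ be a probability measure on $[0,T]\times\Rd$. There is a deterministic set $\mathcal W\subset\V'$ with $\log|\mathcal W|\le CN$ and the following property. On $\Omega_N$, outside an event of probability at most $Ce^{-N}$, every $v\in\V'$ admits $w\in\mathcal W$ with
\[
\sup_{t\le T}|M_t(v-w)|\le C\sqrt T\,R_{n_0},\qquad\|v-w\|_{L^p(Q)}\le2R_{n_0}.
\]
\end{lemma}
\begin{proof}
Choose $n_1>n_0$ with $\log|\V'|\le2^{n_1}$, and put $\V_{n_1}=\V'$. For $n_0\le n<n_1$ and $z\in\mathcal Z_{2^n}$, let $\V_{n,z}\subset\V'$ be an $e_n$-net of $\V'$ in $L^p((Q_z+Q)/2)$ with at most $\exp(2^n)$ elements. The unions $\V_n=\bigcup_z\V_{n,z}$ are deterministic, and $\log|\V_n|\le C2^n$. Put $\mathcal W=\V_{n_0}$.

Fix $n_0\le n<n_1$ and note that $\Omega_N\subset\Omega_{2^n}$. On $\Omega_N$, outside an event of probability at most $4\exp(-2^n)$, the following hold.
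\begin{enumerate}
\item[(a)] Some $z^n\in\mathcal Z_{2^n}$ has $D(z^n)\le C_2$.
\item[(b)] For all $z\in\mathcal Z_{2^n}$ and $g\in\V_{n+1}-\V_n$, we have $\|g\|_Y\le C_3D(z)\|g\|_{L^p(Q_z)}$.
\item[(c)] For all $g\in\V_{n+1}-\V_n$ with $\|g\|_Y\le2C_2C_3e_n$, we have $\sup_t|M_t(g)|\le C_4\sqrt T\,2^{n/2}e_n$.
\end{enumerate}
Here (a) is Lemma \ref{codes}. Statements (b) and (c) follow from Lemma \ref{occ} and \eqref{exp} respectively, by union bounds over at most $\exp(C2^n)$ deterministic choices.

Suppose that (a)--(c) hold for all these $n$. Given $v\in\V'$, put $v_{n_1}=v$, and successively choose $v_n\in\V_{n,z^n}$ nearest to $v_{n+1}$. The difference $v_{n+1}-v_n$ has norm at most $2e_n$ in both $L^p(Q_{z^n})$ and $L^p(Q)$. By (a) and (b), statement (c) applies to it. Summing over $n$ proves the lemma with $w=v_{n_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maximal}]
Partition $\Rd$ into cubes of side $\sqrt T$. By conditioning on the cube containing $Y_0$ and translating, we may assume that $|Y_0|^2\le dT$; translation does not change $J(\V)$. Take $\kappa=1$ and $u\le N=2^{n_0}<2u$, and apply Lemma \ref{chain} to a finite subclass $\V'$. Every $w\in\mathcal W$ has $\|w\|_Y\le1$. So \eqref{exp} gives $\max_{w}\sup_t|M_t(w)|\le C\sqrt{TN}$ on $\Omega_N$, outside an event of probability at most $2e^{-N}$. Together with \eqref{R0}, this proves the tail bound for $\V'$. Let $\V'$ increase to $\V$. The bound on the expectation follows by integration, since $J(\V)\geq2$.
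\end{proof}

\subsection{Asymptotic Equicontinuity}

Represent each $f\in\F$ by one $v\in\V$, and let $\varrho$ be the $L^p(\nu)$-distance between representatives, with $\kappa$ as in (A). By Lemma \ref{entropy}, $(\F,\varrho)$ is totally bounded.

By \eqref{ext}, $\G_T(\dv_\mu(\rho v))$ is a sum of $2d$ terms $T^{-1/2}M_T(v_i)$, where $v_i$ is a component of $v$. In each term, $Y$ is $X$ or $\check X$, and $M$ is a martingale with $|h_t|\le C|\rho(Y_t)|$ which does not depend on $v$. If $S=\Td$, we lift $Y$ to $\Rd$ with $Y_0\in[0,1)^d$. Applying Theorem \ref{maximal} to $M/K$ and letting $u$ and $K$ tend to infinity shows that each term is almost surely bounded on $\V$.

It suffices to prove \eqref{aec} for one term. So we now take $\V$ to be scalar and, after rescaling $M$, assume that $E|h_0|^r<1$. Constants may depend on the diffusion, but not on $T$.

Fix $K>1+\|b\|_\mu^2+\|\check b\|_\mu^2$, and choose $N=2^{n_0}\in[KT,2KT)$. Then $\delta=\sqrt{T/N}$ is bounded above and below. The processes $X$ and $\check X$ have the same time averages over $[0,T]$, so $P(\Omega_N)\to1$ by the ergodic theorem.

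We first compare $\|\cdot\|_Y$ with a fixed norm. Let $A\geq1$ be fixed. For any deterministic family of at most $e^{AN}$ bounded functions on $S$,
\begin{equation}\label{coarse}
\|g\|_Y\le C_A\|g\|_{L^p(\nu)}\quad\text{for all $g$ in the family}
\end{equation}
with probability $1-o(1)$ as $T\to\infty$, uniformly in the family. To see this when $S=\Rd$, use Lemma \ref{occ} with $z=0$ and a union bound. The spatial marginal of $Q_0$ is at most $C\nu$, and $D(0)\le C\hat\mu_T(\jp{x}^\kappa)$, which is bounded by a constant with probability tending to one. When $S=\Td$, use Lemma \ref{occ} for every $z\in\mathcal Z_N$, together with Lemma \ref{codes}. In this case the image of every $Q_z$ on $\Td$ has density at most $C$.

Now fix $j\geq0$, let $T$ be so large that $n_0>j$ and $4R_{n_0}\le e_j$, and let $\V'\subset\V$ be finite. Lemma \ref{chain} with $Q=T^{-1}\ud t\otimes\nu$ replaces each $v\in\V'$ by some $w\in\mathcal W$. For $j\le n<n_0$, let $\mathcal U_n$ be an $e_n$-net of $\V$ in $L^p(\nu)$ with at most $\exp(2^n)$ elements. Put $w_{n_0}=w$, and let $w_n\in\mathcal U_n$ be nearest to $w_{n+1}$. At level $n$ there are at most $\exp(C2^n)$ possible links $w_{n+1}-w_n$, each of $L^p(\nu)$-norm at most $e_n$.

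If $v,v'\in\V'$ and $\|v-v'\|_{L^p(\nu)}\le e_j$, the ends of the two chains satisfy
\[
\|w_j-w'_j\|_{L^p(\nu)}\le e_j+4R_{n_0}+2\sum_{n\ge j}e_n\le4\sum_{n\ge j}e_n.
\]
There are at most $\exp(2^{j+1})$ such differences. Apply \eqref{coarse} to all these differences and links. Then apply \eqref{exp} with a union bound at each level. Outside an event of probability at most $C\exp(-2^j)+o(1)$, all such pairs $v,v'$ satisfy
\[
T^{-1/2}|M_T(v-v')|\le CR_{n_0}+C\sum_{j\le n<n_0}2^{n/2}e_n+C2^{j/2}\sum_{n\ge j}e_n\le CR_j.
\]
The bounds are uniform in $\V'$, so they also hold for $\V$. Letting $T\to\infty$ and then $j\to\infty$ proves \eqref{aec}. This establishes Theorem \ref{main} for the stationary process.

\subsection{Arbitrary Initial Laws}\label{initial}

Let $\F\subset L^1(\mu)$ and let $\rho$ be locally bounded. Write $P_x$ and $P_\mu$ for the laws of $X$ started from $x$ and from $\mu$. It is enough to prove that, for all $x$ and $t$,
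\begin{equation}\label{start}
\sup_{f\in\F}\Big|\int_0^tf(X_s)\ud s\Big|<\infty\qquad P_x\text{-almost surely}.
\end{equation}
Indeed, $[0,t]$ then contributes negligibly to $\G_T$ as $T\to\infty$, under any initial law. For large $t$, the law of $(X_{t+s})_{s\ge0}$ is arbitrarily close to $P_\mu$ in total variation. Hence \eqref{aec} and the convergence of marginals carry over from the stationary case.

The integrals over $[\varepsilon,t]$ are bounded on $\F$, by the stationary case and Proposition \ref{facts}(ii). To treat small times, let $B$ be the open ball of radius $1/4$ about $x$, let $\tau$ be its exit time, and let $t_k=2^{-k}$. Consider the events
\[
E_k=\Big\{\tau>t_k,\ \sup_{f\in\F,\,t\le t_k}\Big|\int_0^tf(X_s)\ud s\Big|>k^2\sqrt{t_k}\Big\},
\]
where an undefined integral counts as infinite. Under $P_\mu$ we use \eqref{fbeq} with $T=t_k$. On $\{\tau>t_k\}$, the weight $\rho$ in the stochastic integrals may be replaced by the bounded weight $\rho\ind_B$. The function $\psi=(|b|^2+|\check b|^2)\ind_B$ has moments of all orders under $\mu$, by Proposition \ref{facts}(i). Theorem \ref{maximal} with $u=k^2$ therefore gives, for large $k$ and every $n\geq1$,
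\[
P_\mu(E_k)\le Ce^{-k^2}+P_\mu\Big(\int_0^{t_k}\psi(X_s)\ud s>1\Big)\le Ce^{-k^2}+t_k^n\,\mu(\psi^n).
\]

Put $\phi_k(y)=P_y(E_k)\le1$. On $B$, the drift is bounded and $m$ is bounded below, so \eqref{krylov} yields
\[
E_x\int_0^{\tau\wedge1}\phi_k(X_s)\ud s\le C\|\phi_k\|_{L^{d+1}(B)}\le CP_\mu(E_k)^{1/(d+1)}\le C8^{-k}.
\]
Hence there are deterministic times $s_k\in[t_k/4,t_k/2]$ with $E_x[\phi_k(X_{s_k});s_k<\tau]\le C4^{-k}$. Since $\tau>0$, the Markov property and the Borel--Cantelli lemma show that $P_x$-almost surely, for all large $k$,
\[
\sup_{f\in\F,\,t\le t_k}\Big|\int_{s_k}^{s_k+t}f(X_s)\ud s\Big|\le k^22^{-k/2}.
\]
The interval $[s_k,s_k+t_k]$ contains $[t_{k+1},t_k]$, and these bounds are summable. Thus the integrals converge at $0$ uniformly in $f$, and \eqref{start} follows. \qed

\section{Additional Proofs}\label{additional}

\begin{proof}[Proof of Proposition \ref{facts}]
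The local assertions of (i) are in \cite[Chapter 1]{BKRS}. The square-integrability of $\nabla m/m$, for Lipschitz, bounded, uniformly elliptic $a$ and $b\in L^2(\mu)$, is in \cite[Section 3.1]{BKRS}. The semigroup $(P_t)$ of $X$ is strong Feller and irreducible \cite{SV}, so (ii) follows from the theorems of Khasminskii and Doob \cite[Chapter 4]{DZ}.

Part (iii) is the usual time reversal formula \cite{HP}, whose proof we recall for our coefficients. Let $\check L$ be the generator with drift $\check b$, and let $\varphi,\psi\in C_c^\infty$. By interior parabolic regularity, $u=P_t\psi$ solves $\partial_tu=Lu$, with $\partial_tu$ and $D^2u$ locally in every $L^p$, $p<\infty$. Invariance gives $\int L(\varphi u)\ud\mu=0$. Expanding and integrating the cross term by parts,
\[
\int\varphi\,Lu\ud\mu=\int u\,\big(-L\varphi+2\dv_\mu(a\nabla\varphi)\big)\ud\mu=\int u\,\check L\varphi\ud\mu.
\]
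Hence $\langle\varphi,P_t\psi-\psi\rangle_\mu=\int_0^t\langle\check L\varphi,P_s\psi\rangle_\mu\ud s$. As $\check X$ is Markov, this says that it solves the martingale problem for $\check L$. By localisation and L\'evy's theorem, $\check W=\int\sigma^{-1}(\check X)(\ud\check X-\check b(\check X)\ud t)$ is a Brownian motion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fb}]
First let $v=aw$ with $w\in C_c^\infty$. Adding forward and backward Riemann sums gives
\[
\int_0^tw(X_s)\cdot\ud X_s+\int_{T-t}^Tw(\check X_s)\cdot\ud\check X_s=-\sum_i[w_i(X),X^i]_t=-2\int_0^t\sum_{i,j}(a_{ij}\partial_jw_i)(X_s)\ud s.
\]
Subtract the drift terms $\int_0^t(w\cdot(b+\check b))(X_s)\ud s$ from both sides. By the formula for $\check b$, the right-hand side becomes $-2\int_0^t\dv_\mu v(X_s)\ud s$. Since $\sigma^\top w=2\sigma^{-1}v$, this is \eqref{fbeq}.

The identity is preserved when $v_n\to v$ in $L^2(\mu)$ and $\dv_\mu v_n\to f$ in $L^1(\mu)$. Mollifying $a^{-1}v$ extends it to compactly supported $v\in W^{1,2}$. Mollifying $mv$ then extends it to all compactly supported $v$ satisfying the hypotheses. Finally, for cut-off functions $\eta_R=\eta(\cdot/R)$ we have $\dv_\mu(\eta_Rv)=\eta_Rf+v\cdot\nabla\eta_R\to f$ in $L^1(\mu)$. Taking expectations in \eqref{fbeq} gives $\mu(f)=0$.
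\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Let $S=\Rd$. For small $c'>0$, the function $V=\exp(c'|x|^{\alpha+1})$ satisfies $LV\le-cV$ outside a compact set. Hence $X$ does not explode, $\mu$ exists, $\mu(V)<\infty$, and the stationary process is strongly mixing at an exponential rate \cite{DMT}. In particular, (A) holds.

Let $K(x)$ denote a function of the form $C\jp{x}^C\exp(C\jp{x}^\alpha)$, where $C$ may increase from line to line. It has moments of all orders under $\mu$. The density $m$ solves $\dv(a\nabla m+(\dv a-b)m)=0$. Near $B_z$, the Harnack inequality and the interior $W^{1,4d}$ estimate for this equation \cite[Chapter 1]{BKRS} hold with uniform constants on balls of radius $\jp{z}^{-\alpha}$, after rescaling. Any two points of $B_z$ are joined by a chain of $O(\jp{z}^\alpha)$ such balls, so
\begin{equation}\label{harnack}
\sup_{B_z}m+\|\nabla m\|_{L^{4d}(B_z)}\le K(z)\inf_{B_z}m.
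\end{equation}

Fix a representation $(g,v)$ of each $f\in\F$. By the product rule,
\[
f=\dv_\mu(\rho v)+\zeta,\qquad\zeta=\rho\,(g-v\cdot\nabla m/m).
\]
Put $c_z=\mu(\chi_z\zeta)/\mu(\chi_z)$, so that $m\chi_z(\zeta-c_z)$ has integral zero. On a ball, the divergence has a bounded linear right inverse from the mean-zero functions in $L^{2d}$ to $W_0^{1,2d}\subset L^\infty$, namely Bogovskii's operator \cite[Section III.3]{Gal}. It gives fields $w_z$, vanishing outside $B_z$, with $\dv w_z=m\chi_z(\zeta-c_z)$. By \eqref{harnack} and H\"older's inequality,
\[
|c_z|+\|w_z/m\|_\infty\le K(z)\|(g,v)\|_{L^{4d}(B_z)}.
\]
Thus $\tilde v=\sum_zw_z/m$ depends linearly on $(g,v)$, and $\|\tilde v/K\|_\infty\le\|(g,v)\|_{L^{4d}(\nu)}$ for a suitable $K\ge\rho$. By Lemma \ref{entropy}, the fields $\tilde v/K$ have a finite entropy integral for the supremum norm. They therefore form a Pollard class, and
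\begin{equation}\label{split}
f=\dv_\mu(\rho v+\tilde v)+\sum_zc_z\chi_z,\qquad\sup_{f\in\F}|c_z|\le K(z).
\end{equation}

Theorem \ref{main}, with weight $K$, applies to the first term. For the second, exponential mixing and Davydov's covariance inequality \cite[Chapter 1]{Rio} give $E_\mu\G_T(\chi_z)^2\le C\mu(B_z)^{2/3}$. Since $\sum_zK(z)\mu(B_z)^{1/3}<\infty$, the supremum over $\F$ of the contribution from $|z|>R$ tends to zero in $L^2(P_\mu)$ as $R\to\infty$, uniformly in $T$. The remaining terms form a bounded finite-dimensional class. Hence the stationary process $\G_T$ is asymptotically tight on $\F$.

By the same estimate and \eqref{L2}, any linear combination of the variables $\G_T(f)$ is approximated in $L^2(P_\mu)$, uniformly in $T$, by variables $\G_T(f_0)$ with $f_0$ bounded. These obey the central limit theorem for mixing processes, with convergence of variances \cite[Chapter 4]{Rio}. This proves the stationary case. Both terms of \eqref{split} satisfy \eqref{start}, the second because it has a locally bounded, integrable envelope. So the result holds for every initial law.

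On $\Td$, use the single function $\chi=1$, and $\nabla\Delta^{-1}$ in place of Bogovskii's operator. The second term of \eqref{split} is then the constant $\mu(f)$, and Theorem \ref{main} applies directly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{besov}]
Let $S=\Rd$. Since $s>0$, we have $\|\chi_zf\|_{L^1}\le C\jp{z}^\gamma$, and \eqref{harnack} shows that $\F\subset L^1(\mu)$. Let $u_z=(1-\Delta)^{-1}(\chi_zf)$, and let $\eta_z=\eta(\cdot-z)$ be a smooth cut-off equal to one on $B_z$. Then
\[
\chi_zf=g_z+\dv v_z,\qquad v_z=-\eta_z\nabla u_z,\qquad g_z=\eta_zu_z+\nabla\eta_z\cdot\nabla u_z.
\]
The pair $(g_z,v_z)$ is supported in a ball of fixed radius about $z$, and has $B^{s+1}_{pq}$-norm at most $C\jp{z}^\gamma$. Since $s+1>d/p$, the set of such pairs has $\varepsilon$-entropy at most $C(\jp{z}^\gamma/\varepsilon)^\theta$ in the supremum norm, where $\theta=d/(s+1)<2$; see \cite[Section 3.3]{ET}.

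The supports have bounded overlap. For large $\gamma'$, the class of all $\jp{x}^{-\gamma'}\sum_z(g_z,v_z)$ is therefore uniformly bounded, with entropy at most $C\sum_z(\jp{z}^{\gamma-\gamma'}/\varepsilon)^\theta\le C\varepsilon^{-\theta}$. It is a Pollard class, and Theorem \ref{flat} applies. On $\Td$, take $g=(1-\Delta)^{-1}f$ and $v=-\nabla g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bracket}]
Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$. For $j\ge1$, put $r=r_j=16^{-j}$, $R=r^{3/4}$ and $n=jR^{-2}$. For each grid cube $U$ of side $r$, let $\phi_U$ be $\phi$ rescaled to $U$. Let $\V_j$ consist of the sums $\sum_U\epsilon_U\phi_U$, with $\epsilon_U\in\{0,\pm1\}$, which are supported in a union $A$ of at most $n$ grid cubes of side $R$. We take
\[
\V=\bigcup_{j\ge1}r_j^{7/8}\V_j.
\]

There are at most $e^{Cjn}$ sets $A$. The brackets $[-\ind_A,\ind_A]$ cover $\V_j$ and have size at most $2\sqrt{nR^d}$. Each contains at most $3^{nR^dr^{-d}}$ elements of $\V_j$. Since $d\ge3$, the bracketing integral of $\V_j$ is at most
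\[
C\sqrt{jn}+CnR^dr^{-d/2}=Cj\big(r^{-3/4}+r^{(d-6)/4}\big)\le Cjr^{-3/4}.
\]
After multiplication by $r_j^{7/8}$ these bounds are summable. At scale $\varepsilon$, all but $O(\log(2/\varepsilon))$ of the rescaled classes fit in one bracket. So the bracketing integral of $\V$ is finite.

Fix $T\ge1$; the constants below do not depend on $T$ or $j$. Let $f=\partial_1\phi_U$ and $\xi_U=\int_0^Tf(X_t)\ud t$. A Fourier expansion and the Cauchy--Schwarz inequality give
\[
E\xi_U^2\ge cT\sum_{k\ne0}\frac{|\hat f(k)|^2}{|k|^2}\ge cT\frac{\|f\|_{L^2}^4}{\|\nabla f\|_{L^2}^2}\geq cTr^d.
\]
For large $j$, the heat kernel bound gives $\sup_xE_x\int_0^T\ind_U(X_t)\ud t\le C(r^2+Tr^d)\le Cr^2$. Integrating over ordered times, we obtain $E\xi_U^4\le Cr^{-4}\cdot Tr^d\cdot r^6$. Hence
\[
E|\xi_U|\ge(E\xi_U^2)^{3/2}(E\xi_U^4)^{-1/2}\ge cTr^{d-1}.
\]
The sum $\Sigma=\sum_U|\xi_U|$ thus has mean at least $cT/r$, and it never exceeds $CT/r$. So $P(\Sigma\ge cT/2r)\ge c'$ for a constant $c'>0$.

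Splitting $[0,T]$ into intervals of length $R^2$ shows that the path meets at most $CTR^{-2}$ grid cubes of side $R$ on average. With probability at least $1-CT/j$ it meets at most $n$ of them, and then $\sum_U\operatorname{sign}(\xi_U)\phi_U\in\V_j$. Therefore $\sup_{v\in\V}|\G_T(\partial_1v)|\ge cr_j^{-1/8}$ with probability at least $c'-CT/j$. Let $j\to\infty$.
\end{proof}

\appendix
\section{An Entropy Estimate}

The following comparison is closely related to results of Mendelson and Vershynin \cite{MV} and Rudelson and Vershynin \cite{RV}, which pass through the combinatorial dimension. We give a direct proof. Its first step adapts the minimax argument used for sample compression in \cite{MY}.

\begin{lemma}\label{entropy}
Let $2\le p<\infty$, and let $\V$ be a class of measurable functions with values in $[-1,1]$. Then $\int_0^2\sqrt{H_p(\V,\varepsilon)}\ud\varepsilon\le C_pJ(\V)$.
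\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\mathcal G$ be a finite class of functions bounded by $2$, and let $h\ge1$. Suppose that for every probability measure $Q'$, the class contains a $\frac1{100}$-net of itself in $L^1(Q')$ with at most $e^h$ elements. Suppose also that, for some probability measure $Q$ and some $\eta\in(0,\frac12]$, we have $Q(|g-g'|>1)>\eta$ for all distinct $g,g'\in\mathcal G$. We claim that
\begin{equation}\label{boost}
y:=\log|\mathcal G|\le Ch\log^2(1/\eta).
\end{equation}

We may assume that $y\ge h$. Put $n=\lceil20y/\eta\rceil$. Sampling from $Q$ and using Chernoff's bound gives points $x_1,\dots,x_n$ such that any two elements of $\mathcal G$ differ by more than $1$ at more than $n\eta/2$ of them.

Let $Q'$ be any probability measure on these points, and let $Q''$ be the empirical measure of $k=\lceil C_1h\rceil$ independent draws from $Q'$. For a large constant $C_1$, symmetrisation and Hoeffding's inequality give
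\[
E\max_{g,g'\in\mathcal G}\big|(Q''-Q')(|g-g'|)\big|\le\tfrac4{100}+C\sqrt{h/k}\le\tfrac1{10}.
\]
There are at most $\binom{n+k}k$ possible measures $Q''$. Fix a net for each, and let $\mathcal H$ be the union of these nets. Then $\log|\mathcal H|\le Ch\log(2y/(h\eta))$. For every $g\in\mathcal G$ and every $Q'$, some $g'\in\mathcal H$ has $Q'(|g-g'|)\le\frac18$, and hence $Q'(|g-g'|>\frac12)\le\frac14$.

By the minimax theorem, each $g$ admits a random element $g'$ of $\mathcal H$ such that $P(|g(x_i)-g'(x_i)|>\frac12)\le\frac14$ for every $i$. For a suitable odd $l\le C\log(1/\eta)$, the pointwise median of $l$ independent copies has error probability at most $e^{-l/8}\le\eta/4$ at each point. So some median of $l$ elements of $\mathcal H$ is within $\frac12$ of $g$ at all but at most $n\eta/4$ of the points. Distinct elements of $\mathcal G$ cannot share such a median. Therefore
\[
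y\le l\log|\mathcal H|\le Ch\log(1/\eta)\log\big(2y/(h\eta)\big),
\]
which implies \eqref{boost}.

\emph{Step 2.} Fix $Q$, $\varepsilon\in(0,2)$ and a finite subclass $\V'\subset\V$. Put $t_k=2^k\varepsilon$ and $\eta_k=2^{-(p+1)k-1}$, and let $K$ be the first index with $t_K\ge2$. We construct successively finer partitions $\mathcal P_K,\dots,\mathcal P_0$ of $\V'$. Each cell of $\mathcal P_k$ will have a centre $w\in\V'$ such that $Q(|v-w|>t_k)\le2\eta_k$ for all $v$ in the cell. The partition $\mathcal P_K$ is trivial.

Consider a cell of $\mathcal P_{k+1}$ with centre $w$. Let $\bar v$ be the truncation of $(v-w)/t_k$ to $[-2,2]$. Choose a maximal subfamily of the cell with $Q(|\bar v-\bar v'|>1)>\eta_k$ for all distinct pairs. Truncation is a contraction, so Step 1 applies with $h=1+H_2(\V,t_k/100)$. Assign each $v$ in the cell to a member $v'$ of the subfamily with $Q(|\bar v-\bar v'|>1)\le\eta_k$. Then
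\[
Q(|v-v'|>t_k)\le\eta_k+4\eta_{k+1}\le2\eta_k,
\]
and this defines $\mathcal P_k$.

Two members $v,v'$ of a cell of $\mathcal P_0$ satisfy $Q(|v-v'|>2t_k)\le4\eta_k$ for all $k\ge0$. Hence
\[
\|v-v'\|_{L^p(Q)}^p\le(2\varepsilon)^p+\sum_{k\ge0}4\eta_k(4t_k)^p\le(10\varepsilon)^p.
\]
Counting cells with \eqref{boost}, we conclude that
\[
H_p(\V,10\varepsilon)\le C_p\sum_{k\geq0:\,2^k\varepsilon<2}(k+1)^2\big(1+H_2(\V,2^k\varepsilon/100)\big).
\]
Take square roots and integrate in $\varepsilon$. The $k$th term contributes at most $C_p(k+1)2^{-k}J(\V)$, and these bounds are summable.
\end{proof}

\end{document}
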